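# Sharp Settling-Time Limits of Fixed-Time Behavioral Control with Nested Null-Space Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast null-space-based behavioral control can be when one top task and $n$ lower tasks are merged by nested projections. We work at the kinematic level, with scalar affine tasks that have unit gradients and a common solution. Each level may use its own odd increasing feedback law, and the lower tasks are limited to unit speed at unit error. Suppose that no arrangement of the tasks, including linearly dependent ones, may cause a deadlock. Then the optimal settling time on orthogonal tasks is $(0.987\ldots+o(1))\sqrt n$, and it is $(0.189\ldots+o(1))n$ if the lower tasks share one law. The laws that approach these limits converge in fixed time on every arrangement. For a fixed signed-power law, we show that linearly independent tasks can drive the state to infinity in finite time unless the gains are exponentially separated.

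## I. Introduction

Autonomous agents often pursue several goals at once, such as holding a formation and keeping clear of obstacles. The null-space-based behavioral (NSB) approach [2], [3] computes one velocity for each task and removes from it the components that would disturb more important tasks. For two tasks the rule is unambiguous. For more tasks, one can either nest the two-task rule, as in [3], or project onto the null space of an augmented Jacobian. Both versions are standard [5], [6].

The stability theory of these schemes mostly concerns linear feedback. Antonelli [5] gave sufficient conditions on the gains and the tasks. An and Lee [7] proved convergence results for a class of block-triangular schemes, and Marti-Saumell et al. [8] computed stabilizing gains by semidefinite programming. Zhou, Cheng, Sun and Xia [1] replaced linear feedback by a signed-power law in order to obtain fixed-time convergence [9] for two tasks. They remark that further tasks could be merged as in [4], but that fixed-time convergence of all the errors would be hard to prove.

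In contrast to these sufficient conditions, this paper asks what no choice of feedback can achieve as the number of tasks grows. We know of no earlier settling-time lower bound of this kind. For compatible affine tasks, the contributions are the following.

(1) For the nested rule, we characterize the feedback laws that never deadlock. Under a unit speed limit at unit error, we find their optimal settling time on orthogonal tasks, including the leading constant. It has order $\sqrt n$ in general and order $n$ for a shared law. The same orders are attained on all uniformly well-conditioned arrangements.

(2) For the signed-power law of [1] with equal gains, we find the largest deadlock-free number of nested tasks as the exponents tend to one. For fixed exponents, we show that ruling out finite-time escape forces an exponential settling time under the same speed limit.

(3) For the augmented rule with any fixed shared fixed-time law, we construct uniformly well-conditioned tasks whose settling time grows at least linearly in $n$.

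Section II formulates the problem, and Section III characterizes deadlock-free designs. Section IV gives the optimal settling times, Section V treats prescribed laws, and Section VI concludes. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $s^{[p]}:=|s|^p\operatorname{sgn}s$. The indicator function of a set $S$ is $\mathbf 1_S$.

## II. Preliminaries and Problem Formulation

### A. Fixed-Time Stability

The *settling time* of a system is the supremum, over all solutions, of the time needed for the errors to reach zero and stay there. The system *converges in fixed time* if this supremum is finite.

**Lemma 1** [9]. *Let $c>0$ and $0<k_2<1<k_1$. If $V\ge0$ and $\dot V\le-c(V^{k_1}+V^{k_2})$, then $V=0$ after time $\frac1{c(k_1-1)}+\frac1{c(1-k_2)}$.*

A *task law* is an odd increasing homeomorphism $\alpha$ of $\mathbb R$. We write $\beta:=\alpha^{-1}$ and $g(\xi):=e^{-\xi}\beta(e^\xi)$, so that $g(\xi)$ is the reciprocal of the gain at speed $e^\xi$. By separation of variables and Tonelli's theorem, the settling time of $\dot e=-\alpha(e)$ is

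$$T(\alpha):=\int_0^\infty\frac{ds}{\alpha(s)}=\int_0^\infty\frac{\beta(a)}{a^2}\,da=\int_{\mathbb R}g(\xi)\,d\xi. \tag{1}$$

### B. Prioritized Composition of Tasks

We consider scalar affine tasks with a common solution, which we place at the origin. A *stack* is a list of unit vectors $u_0,\dots,u_n$ in a Euclidean space. The task errors are $e_k:=u_k^\top x$, and task $0$ has the highest priority. A stack is *$K$-conditioned* if its Gram matrix has absolute row sums at most $K$ and eigenvalues at least $1/K$.

A *design* is a list of task laws $\alpha_0,\dots,\alpha_n$. The nested rule is

$$\dot x=-v_0,\qquad v_k=\alpha_k(e_k)u_k+(I-u_ku_k^\top)v_{k+1},\qquad v_{n+1}=0. \tag{2}$$

The augmented rule is

$$\dot x=-\sum_{k=0}^n\alpha_k(e_k)\bar N_ku_k, \tag{3}$$

where $\bar N_k$ is the orthogonal projector onto $\{u_0,\dots,u_{k-1}\}^\perp$. For $n=1$, both reduce to the basic merging rule of [1]. Unlike (3), the rule (2) depends continuously on the $u_k$ where they become linearly dependent. We use (2) everywhere except in Theorem 3.

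### C. Problem Formulation

A *deadlock* is a state at which $v_0=0$ and some $e_k\ne0$. A design is *deadlock-free* if no stack, linearly dependent or not, has a deadlock. This is necessary for convergence on all stacks.

Multiplying all laws by a constant only rescales time, so a speed limit is needed. A design is *normalized* if

$$\alpha_k(1)\le1,\qquad k=1,\dots,n. \tag{4}$$

The top law is unrestricted. On an orthonormal stack the errors decouple, and the lower tasks settle in time $\max_{k\ge1}T(\alpha_k)$. Our aim is to find

$$T_n:=\inf\Big\{\max_{1\le k\le n}T(\alpha_k):\ \text{the design is normalized and deadlock-free}\Big\}.$$

We write $T_n^{\rm sh}$ for the same infimum over *shared* designs, meaning those with $\alpha_1=\dots=\alpha_n$.

## III. Deadlock-Free Behavioral Design

In this section, the geometry of the stack is reduced to a scalar inequality. A *chain* is a list of nonnegative numbers $(a_k,b_k,z_k)_{k=1}^n$ such that, with $z_{n+1}:=0$,

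$$b_k\le z_{k+1},\qquad z_k^2=z_{k+1}^2+a_k^2-b_k^2. \tag{5}$$

Here $a_k$ represents the speed that task $k$ requests, $b_k$ the speed that its projector removes, and $z_k$ the norm of $v_k$. The *cost* of the chain is

$$Q:=\sum_{k=1}^n\beta_k(a_k)(a_k-b_k). \tag{6}$$

**Lemma 2.** *The following are equivalent: (i) the design is deadlock-free; (ii) no stack in $\mathbb R^3$ has a deadlock; (iii) every chain has $Q\ge0$.*

*If these conditions fail, a deadlock also occurs for some squared-distance tasks $e_k=\frac12(\|x-o_k\|^2-\|o_k\|^2)$ in $\mathbb R^3$, merged by $v_k=J_k^\dagger\alpha_k(e_k)+(I-J_k^\dagger J_k)v_{k+1}$ with $J_k=(x-o_k)^\top$.*

The task functions of [1] are squared distances. Therefore, restricting attention to tasks of that form would not weaken the lower bounds on $T(\alpha_k)$ in Section IV.

**Remark 1.** If every $\alpha_k$ is the identity, then (2) reads $\dot x=-\big(I-\prod_k(I-u_ku_k^\top)\big)x$. The errors converge for every $n$, by the classical theory of products of projections [10]. Appendix C shows that no nonlinear shared law is deadlock-free for every $n$. The constraints (5) are a finite-dimensional relative of Lance's interpolation condition for triangular operators [11].

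For laws with power behavior at zero and at infinity, deadlocks are the only obstruction. The proof of this fact adapts the bi-limit homogeneity argument of [12].

**Lemma 3.** *Let $0<q<1<p$. Suppose that, for every $k\ge0$, $\alpha_k(s)/s^q$ has a finite positive limit as $s\downarrow0$ and $\alpha_k(s)/s^p$ has one as $s\to\infty$. If the design is deadlock-free, then so are the two limiting power designs, and (2) converges in fixed time on every stack.*

## IV. Optimal Settling Time

Define

$$\omega:=\max_{R>1}\frac{\ln R}{1+R}=0.27846\ldots,\qquad \kappa:=\frac12\Big(1+\frac1\omega\Big)^2=10.539\ldots \tag{7}$$

The maximum is attained at $R=1/\omega$, and $\omega e^{1+\omega}=1$.

**Theorem 1.** *As $n\to\infty$,*

$$T_n=\big(2\omega\sqrt\pi+o(1)\big)\sqrt n,\qquad T_n^{\rm sh}=\Big(\frac2\kappa+o(1)\Big)n. \tag{8}$$

*For every $\delta>0$ and all large $n$, these values are attained within a factor $1+\delta$ by designs that converge in fixed time on every stack. On every $K$-conditioned stack, their settling times are at most $C\sqrt n$ and $Cn$, respectively, where $C$ depends only on $\delta$ and $K$.*

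**Remark 2.** The near-optimal laws have, apart from power-law tails and a small regularization, the Gaussian profile

$$g_k(\xi)=\exp\Big(-\frac{\xi^2}{4\omega^2k}\Big).$$

Thus the law becomes closer to linear as the priority decreases. The upper bound uses a storage function in the sense of Willems [13], with the priority index in the role of time. The lower bound integrates a family of transport inequalities along straight lines, in the manner of the Li–Yau Harnack inequality [14].

## V. Limits of Prescribed Task Laws

### A. The Signed-Power Law

Apart from a modification near zero error, the law of [1] is

$$\alpha_k=\lambda_k\alpha,\qquad \alpha(s)=\big(\gamma_1s^{[r_1]}+\gamma_2s^{[r_2]}\big)^{[r_0]}. \tag{9}$$

We take all parameters to be positive constants, with $\frac12<r_0\le1$ and $q:=r_0r_2<1<p:=r_0r_1$.

**Theorem 2.** *Consider the design (9).*

*(a) Let $\lambda_1=\dots=\lambda_n$. As $(p,q)\to(1,1)$, the largest $n$ for which the design is deadlock-free is*

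$$\frac{\kappa+o(1)}{\max\{p-1,\,1-q\}}.$$

*Up to that value of $n$, the design converges in fixed time on every stack.*

*(b) There are $c>0$ and $\varrho>1$, depending only on $p$, with the following property. If $n\ge2$ and $\lambda_1/\lambda_n<c\varrho^n$, then some linearly independent stack in $\mathbb R^{n+1}$ has a solution that escapes to infinity in finite time. Hence a normalized design without such solutions has $T(\alpha_n)\ge c\varrho^n\alpha(1)T(\alpha)$.*

**Remark 3.** The escaping solution has $e_0=0$, keeps every other error large, and is never at rest. It therefore persists under any top gain, any modification of the law near zero that keeps $\alpha(0)=0$, and any correction that acts only at deadlocks.

**Remark 4.** With a shared law, three tasks never deadlock, since $Q\ge\beta(a_2)a_2+\beta(a_1)(a_1-a_2)\ge0$ when $n=2$. Four tasks can fail. For the law $s^{[p]}$, take $a_3=1$, $b_3=0$, $a_1=a_2=0.8^p$ and $b_1=b_2=0.7$. Then

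$$Q=1+1.6\,(0.8^p-0.7)<0\qquad\text{for }p\ge12.$$

For these $p$, Appendix E gives finite-time escape for (9) with equal gains and four independent tasks.

### B. Comparison with the Augmented Rule

The rule (3) has triangular error dynamics and no deadlocks on our stacks, so Theorems 1 and 2 do not apply to it. Nevertheless, a fixed shared law cannot give it a settling time independent of $n$.

**Theorem 3.** *Let every level of (3) use one task law $\alpha$ with $T(\alpha)<\infty$. There is $K$, depending only on $\alpha$, such that for every $n\ge2$ some $K$-conditioned stack has settling time at least $nT(\alpha)$.*

## VI. Conclusions

This paper determined the cost of extending fixed-time NSB control from two tasks to many by nested projections. For normalized deadlock-free designs, the optimal settling time on orthogonal tasks is asymptotically $2\omega\sqrt{\pi n}$ with individually chosen laws and $2n/\kappa$ with a shared law. It is at least exponential if only the gains of a fixed signed-power law are tuned.

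These limits concern static laws at the kinematic level, chosen without knowledge of the task geometry. The lower bounds in Theorem 1 use linearly dependent stacks. We do not know whether they persist when convergence is required only on independent stacks.

## Appendix

### A. Proof of Lemma 2

For a stack and a state $x$, put $\hat a_k:=\alpha_k(e_k)$ and $\hat b_k:=u_k^\top v_{k+1}$. Then $v_k=v_{k+1}+(\hat a_k-\hat b_k)u_k$, so

$$\|v_k\|^2=\|v_{k+1}\|^2+\hat a_k^2-\hat b_k^2,\qquad x^\top v_k=\sum_{j\ge k}e_j(\hat a_j-\hat b_j). \tag{10}$$

Hence $(|\hat a_k|,|\hat b_k|,\|v_k\|)_{k\ge1}$ is a chain with $Q\le x^\top v_1$. The implication (i)⇒(ii) is trivial.

**(iii)⇒(i).** Since $u_0^\top v_0=\alpha_0(e_0)$, every deadlock has $e_0=0$. It suffices to prove that

$$x^\top v_0>0\quad\text{whenever } e_0=0\text{ and some }e_k\ne0. \tag{11}$$

Let $l$ be the least index with $e_l\neq0$, so that $x^\top v_0=x^\top v_l$. If $|\hat b_l|=\|v_{l+1}\|$, then $v_{l+1}$ is a multiple of $u_l$. In that case $v_l=\hat a_lu_l$ and $x^\top v_l>0$.

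Otherwise, raise $b_l$ to $z_{l+1}$ in the chain above, set $b_k=0$ for $k<l$, and recompute the $z_k$. The result is a chain of strictly smaller cost. That cost is nonnegative by (iii), which proves (11).

**(ii)⇒(iii).** Suppose that a chain has $Q<0$. For $\theta\in[0,1)$, replace each $b_k$ by $\theta b_k$ and recompute the $z_k$, which can only increase. The new chain is *strict*: $b_k<z_{k+1}$ whenever $z_{k+1}>0$. Its cost $Q(\theta)$ is positive at $\theta=0$, so it vanishes at some $\theta\in(0,1)$.

Every strict chain can be realized in $\mathbb R^3$. Fix $x$ with large norm $L$. For $k=n,\dots,1$, we seek a unit vector $u_k$ with

$$u_k^\top x=\beta_k(a_k),\qquad u_k^\top v_{k+1}=b_k, \tag{12}$$

and we set $v_k=v_{k+1}+(a_k-b_k)u_k$.

By (10), $\|v_{k+1}\|=z_{k+1}$, and $x^\top v_{k+1}$ does not depend on $L$. As $L\to\infty$, the least-norm solution of (12) therefore has norm tending to $b_k/z_{k+1}<1$, or to $0$ if $z_{k+1}=0$. Adding a suitable nonzero vector orthogonal to $x$ and $v_{k+1}$ makes it a unit vector.

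The realization satisfies $x^\top v_1=Q$. For the chain with $Q=0$, choose $u_0\perp x$ such that $v_1$ is a multiple of $u_0$. Then $v_0=0$, which is a deadlock.

**Squared distances.** For small $h>0$, the function

$$\theta\mapsto Q(\theta)+h\sum_k(a_k-\theta b_k)-hz_1(\theta)$$

still vanishes somewhere in $(0,1)$. Realize the corresponding chain with $u_k^\top x=\beta_k(a_k)+h$ in (12). Then $x^\top v_1=hz_1$, and $z_1>0$ by strictness. Put

$$u_0=v_1/z_1,\qquad d=L/\sqrt{2h},\qquad o_k=x/d-du_k.$$

At the point $x/d$ we have $J_k=du_k^\top$ and $e_k=u_k^\top x-h$. Thus $e_0=0$ and $e_k=\beta_k(a_k)$ for $k\ge1$. The merged velocity is $(I-u_0u_0^\top)v_1/d=0$. ∎

### B. Proof of Lemma 3

Multiply a chain by $s$. Dividing its cost by $s^{1+1/p}$ and letting $s\to\infty$ shows that the limiting design of degree $p$ satisfies Lemma 2(iii). The same argument with $s\downarrow0$ applies to degree $q$. Hence (11) holds for all three designs.

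Fix a stack. We may restrict $x$ to its span, because the orthogonal component is constant and does not affect the errors. Put $W(x):=\|x\|^{1+q}+\|x\|^{1+p}$, and note that $x^\top v_0/W$ is bounded. We claim that, for some integer $j\ge1$,

$$x^\top v_0+je_0\alpha_0(e_0)\ge W(x)/j\quad\text{for all }x. \tag{13}$$

Otherwise, choose a violating point $x_j$ for each $j$. Along a subsequence, $x_j/\|x_j\|\to\bar x$ and $\|x_j\|\to L\in[0,\infty]$. Dividing by $W(x_j)$ gives $e_0\alpha_0(e_0)/W\to0$ and $\limsup x_j^\top v_0/W\le0$. The first relation implies $u_0^\top\bar x=0$. The second then contradicts (11), at $L\bar x$ if $0<L<\infty$, and for a limiting design at $\bar x$ otherwise.

Since $\dot e_0=-\alpha_0(e_0)$, the function $V=\|x\|^2+je_0^2$ satisfies $\dot V\le-2W/j$. Also $\|x\|^2\le V\le(1+j)\|x\|^2$, so Lemma 1 applies. ∎

### C. Proof of Theorem 1: Lower Bounds

To specify a chain, it is enough to give numbers $0\le a_k\le z_k$, with $z_{n+1}=0$, for which $b_k^2:=a_k^2+z_{k+1}^2-z_k^2\ge0$. Put $c_k:=a_k(a_k-b_k)$, so that

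$$2c_k=z_k^2-z_{k+1}^2+(a_k-b_k)^2. \tag{14}$$

Multiplying the chain by $e^\xi$ and applying Lemma 2 gives

$$\sum_kc_k\,g_k(\xi+\ln a_k)\ge0\qquad(\xi\in\mathbb R), \tag{15}$$

where terms with $a_k=0$ are omitted. If the $g_k$ are integrable, then for every bounded measurable $\nu\ge0$,

$$\sum_kc_k\int g_k(\xi)\,\nu(\xi-\ln a_k)\,d\xi\ge0. \tag{16}$$

**(1) A family of test chains.** Let $\varepsilon=n^{-1/2}$. Fix a rational $R=m_1/m_2>1$, a real $\theta$, numbers $0<\tau_1<\tau_2<1$, and $0<h<\min\{\tau_1,1-\tau_2\}$. Implied constants may depend on these choices. Put $i=\lfloor\tau_1n\rfloor$, $j=\lfloor\tau_2n\rfloor$ and $N=\lfloor hn\rfloor$.

For $i\le k<j$, let $a_k$ be periodic, with $m_1$ entries equal to $1$ and $m_2$ entries equal to $R$ in each period. Set

$$z_{k+1}^2-z_k^2=\begin{cases}2R\theta\varepsilon,&a_k=1,\\-2R^2\theta\varepsilon,&a_k=R.\end{cases}$$

These increments sum to zero over a period. We can therefore choose $z_i$ so that $R\le z_k\le R+O(\varepsilon)$ for $i\le k\le j$. For both values of $a_k$, we have $|a_k-b_k|=R|\theta|\varepsilon+O(\varepsilon^2)$.

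Complete the chain with two linear ramps, one rising from $z_{i-N}=0$ to $z_i$ and one falling from $z_j$ to $z_{j+N}=0$. On the ramps take $a_k=\min\{z_k,R\}$, and set all remaining entries to zero. On the ramps, $|a_k-b_k|=O(1/n)$. Moreover, $c_k\le0$ on the rising ramp and $c_k\ge0$ on the falling ramp.

We average over all cyclic shifts of the periodic pattern. For each $i\le k<j$, (14) shows that the average of $2R^{-2}c_k\nu(\xi-\ln a_k)$ is

$$\frac{2\theta\varepsilon}{1+R}\big[\nu(\xi-\ln R)-\nu(\xi)\big]+\theta^2\varepsilon^2\,\frac{R\nu(\xi)+\nu(\xi-\ln R)}{1+R}+O(\varepsilon^3\|\nu\|_\infty). \tag{17}$$

**(2) A transport inequality.** Suppose that, along a sequence of $n$, normalized deadlock-free designs satisfy $T(\alpha_k)\le C\sqrt n$ for all $k\ge1$. Let $\mu_n$ be the measure on $[0,1]\times\mathbb R$ with density $g_k(y/\varepsilon)$ at $(\tau,y)$ for $(k-1)/n<\tau\le k/n$. By (1), $\mu_n(I\times\mathbb R)\le C|I|$ for every interval $I$. A subsequence converges vaguely to a measure $\mu$ with the same bound.

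Let $\chi\ge0$ be smooth with compact support. Let $M_\chi\in L^\infty(0,1)$ be the density of the measure $I\mapsto\int_{I\times\mathbb R}\chi(y)\,d\mu$. Use $\nu(\xi)=\chi(\varepsilon\xi)$ in (16), average over the shifts, and multiply by $2\varepsilon/R^2$.

On the ramps, $\varepsilon\ln a_k\to0$ uniformly over the nonzero $a_k$. By (14), the falling ramp therefore contributes, in the limit, an average of $M_\chi$ over $[\tau_2,\tau_2+h]$ with a triangular weight. The rising ramp contributes minus such an average over $[\tau_1-h,\tau_1]$. The middle part is computed from (17).

Write $\omega_R:=\ln R/(1+R)$. Letting $n\to\infty$ and then $h\to0$ gives

$$M_\chi(\tau_2)-M_\chi(\tau_1)+\int_{[\tau_1,\tau_2]\times\mathbb R}\big(\theta^2\chi-2\omega_R\theta\chi'\big)\,d\mu\ge0$$

at all Lebesgue points $\tau_1<\tau_2$ of $M_\chi$. Hence the distribution

$$\partial_\tau\mu+2\omega_R\theta\,\partial_y\mu+\theta^2\mu$$

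is nonnegative on products of nonnegative test functions of $\tau$ and of $y$. After mollification with a product kernel, it is nonnegative pointwise. Integrating along lines and removing the mollifier shows that $e^{\theta^2\tau}\mu$ is nondecreasing in the direction $(1,2\omega_R\theta)$.

Given $s>0$ and $y\in\mathbb R$, choose $\theta=y/(2\omega_Rs)$, and let $R\to1/\omega$ through rationals. We obtain

$$\mu\big(S+(s,y)\big)\ge e^{-y^2/(4\omega^2s)}\mu(S) \tag{18}$$

whenever the compact set $S$ and its translate lie in $(0,1)\times\mathbb R$.

**(3) Use of the normalization.** By (4), $g_k(\xi)\ge e^{-\xi}$ for $\xi\ge0$. Thus $\int_0^{\ln R}g_k\ge1-1/R$. Take $\theta,\delta>0$ and $\nu(\xi)=(1-\varepsilon\xi/\delta)\mathbf 1_{[0,\delta/\varepsilon]}(\xi)$. For large $n$,

$$\nu(\xi-\ln R)-\nu(\xi)\le-\mathbf 1_{[0,\ln R)}(\xi)+\frac{\varepsilon\ln R}{\delta}\,\mathbf 1_{[0,\,\delta/\varepsilon+\ln R]}(\xi).$$

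Again average (16) and multiply by $2\varepsilon/R^2$. The rising ramp contributes at most $0$, and the falling ramp at most $C+o(1)$. With $S_\delta:=[\tau_1,\tau_2]\times[0,\delta]$, which is compact, (17) gives in the limit

$$\frac{2\theta(1-1/R)}{1+R}(\tau_2-\tau_1)\le C+\Big(\frac{2\theta\omega_R}{\delta}+\theta^2\Big)\mu(S_\delta).$$

Let $\delta\to0$, then $\theta\to\infty$, and then $R\downarrow1$. It follows that

$$\liminf_{\delta\to0}\ \mu(S_\delta)/\delta\ge\tau_2-\tau_1. \tag{19}$$

For $0<s<1-\tau_2$, Fubini's theorem and (18) give

$$C\delta(\tau_2-\tau_1)\ge\int_{\mathbb R}\mu\big(S_\delta+(s,y)\big)\,dy\ge2\omega\sqrt{\pi s}\;\mu(S_\delta).$$

By (19), $C\ge2\omega\sqrt{\pi s}$. Since $\tau_2$ can be arbitrarily small, $C\ge2\omega\sqrt\pi$. This is the lower bound on $T_n$.

**(4) Shared laws are locally almost linear.** Consider normalized deadlock-free shared laws, one for each $n$. Dividing $\beta$ by $\beta(1)\ge1$ preserves $Q\ge0$ and does not increase (1). We may thus assume $\beta(1)=1$.

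Apply (15) to the averaged chains of step (1), with $\theta=\pm1$. Since $\beta$ is increasing, $a\,g(\xi+\ln a)\le R\,g(\xi+\ln R)$ for $a\le R$. The ramps and the second-order terms therefore contribute $O(g(\xi+\ln R))$. The remaining term is $\pm[g(\xi+\ln R)-g(\xi)]$ times a factor of order $\sqrt n$. Hence

$$g(\xi)/g(\xi+\ln R)=1+O(n^{-1/2}).$$

Taking $\xi=0$ and $\xi=-\ln R$ shows that $\beta(a)\to a$ at every positive rational $a$. By monotonicity, the convergence is locally uniform on $[0,\infty)$. This also proves the assertion about nonlinear laws in Remark 1.

**(5) The extremal chain for shared laws.** Now let $R=1/\omega$, so that $R\ln R=R+1$ and $\kappa=(1+R)^2/2$. Define

$$Z(s)=\begin{cases}s,&0\le s\le1,\\ \sqrt{2s-1},&1\le s\le\kappa-R,\\ \kappa-s,&\kappa-R\le s\le\kappa.\end{cases}$$

Let $A=1$ on the middle interval and $A=Z$ elsewhere. Put $z_k=Z(s_k)$ and $a_k=A(s_k)$, where $s_k=(k-1)\kappa/n$.

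Then $a_k-b_k=-\kappa/n+O(n^{-2})$ on the first two intervals, and $a_k-b_k=\kappa/n$ on the third. The only exceptions are $O(1)$ indices at the junctions, where $a_k-b_k=O(1/n)$. Since $z_1=z_{n+1}=0$, we obtain from (14) and a Riemann sum that

$$n\sum_kc_k\to\frac{\kappa^2}2,\qquad \sum_kc_k\ln a_k\to\int_1^Rz\ln z\,dz=\frac\kappa2. \tag{20}$$

We may assume $T(\alpha)<\infty$. Taking $\nu=\mathbf 1_{[0,\infty)}$ in (16) gives

$$\Big(\sum_kc_k\Big)\int_0^\infty g\ \ge\ \sum_kc_k\int_0^{\ln a_k}g\ =\ \frac\kappa2+o(1).$$

The last equality uses step (4), the bound $\sum_k|a_k-b_k|=O(1)$, and

$$a\Big|\int_0^{\ln a}(g-1)\Big|\le|a-1|\sup_{0\le s\le R}|\beta(s)-s|\qquad(0<a\le R).$$

Thus $\int_0^\infty g\ge(1-o(1))n/\kappa$.

Replacing $Z(s)$ and $A(s)$ by $Z(\kappa-s)$ and $A(\kappa-s)$ preserves the first limit in (20) and changes the sign of the second. With $\nu=\mathbf 1_{(-\infty,0]}$, this reversed chain gives the same bound for $\int_{-\infty}^0g$. Adding the two bounds proves the lower bound on $T_n^{\rm sh}$. ∎

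### D. Proof of Theorem 1: Upper Bounds

Define

$$H(\eta,\theta):=\sup_{u\ge0}e^{-2u}(\eta-\theta u)^2.$$

This function is finite and convex, hence locally Lipschitz. It satisfies $H(s\eta,s\theta)=s^2H(\eta,\theta)$ for all real $s$. Comparing the candidates $u=0$ and $u=1+\eta$ shows that $H(\eta,1)=e^{-2-2\eta}$ on $[-1,\omega]$ and $H(\eta,1)=\eta^2$ elsewhere. Consequently,

$$H(\omega\theta,\theta)=\omega^2\theta^2,\qquad\int_{\mathbb R}\frac{d\eta}{H(\eta,1)}=1+\frac{\omega^{-2}-1}2+\frac1\omega=\kappa. \tag{21}$$

**Lemma 4.** *For $\Lambda,\delta>0$ there is $\varepsilon_0>0$ such that the following holds for all $0<\varepsilon<\varepsilon_0$ and all $n$. Let $\phi_k\in C^1(\mathbb R)$ and $\eta_k:\mathbb R\to\mathbb R$, for $0\le k\le n$, be such that $\phi_k'$ and $\eta_k$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz. Suppose that, for $1\le k\le n$,*

$$\phi_{k-1}-\phi_k+\varepsilon(\eta_k-\eta_{k-1})\ge\varepsilon^2\big(H(\eta_k,\phi_k')+\delta\big). \tag{22}$$

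*Then the profiles $g_k(\xi)=e^{-\phi_k(\varepsilon\xi)}$ define a deadlock-free design.*

*Proof.* For small $\varepsilon$, each $a\mapsto ag_k(\ln a)$ is an increasing bijection of $(0,\infty)$, so the profiles define task laws. Put

$$\psi_k(z):=\exp\big(-\phi_k(\varepsilon\ln z)+\varepsilon\eta_k(\varepsilon\ln z)\big),\qquad\Phi_k(z):=\int_0^zs\,\psi_k(s)\,ds.$$

As a function of $\ln z$, $\ln\psi_k$ is $\varepsilon'$-Lipschitz, where $\varepsilon':=2\Lambda\varepsilon\le\frac12$. Fix a level $k$ of a chain, and write $a,b,z$ for $a_k,b_k,z_k$. We claim that

$$E:=\Phi_k(z)-\Phi_k(z_{k+1})-\beta_k(a)(a-b)\le\Phi_k(z)-\Phi_{k-1}(z). \tag{23}$$

If $a=0$, then $z\le z_{k+1}$ and $E\le0$, while the right side is nonnegative by (22).

Let $a>0$, and put $f(s):=s\,\psi_k\big(\sqrt{z^2-a^2+s^2}\big)$. Then

$$E=\int_b^a\big(f(s)-\beta_k(a)\big)\,ds.$$

The slope of $\ln f$ against $\ln s$ lies in $[1-\varepsilon',1+\varepsilon']$. Hence the integral is largest at the point $b=b_*$ where $f(b_*)=\beta_k(a)$.

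With $\ell:=\ln(\beta_k(a)/f(a))$, we have $|\ln(b_*/a)|\le2|\ell|$. Therefore $f'\ge(1-\varepsilon')\psi_k(z)e^{-|\ell|}$ almost everywhere between $a$ and $b_*$. It follows that

$$E\le\frac{(f(a)-\beta_k(a))^2}{2(1-\varepsilon')\psi_k(z)e^{-|\ell|}}\le\frac{a^2\psi_k(z)\,\ell^2e^{3|\ell|}}{2(1-\varepsilon')}.$$

Write $a=ze^{-u}$ with $u\ge0$, and put $y=\varepsilon\ln z$ and $H_k=H(\eta_k,\phi_k')$. Then

$$\ell=\varepsilon\big(\phi_k'(y)u-\eta_k(y)\big)+O(\varepsilon^2u^2),\qquad|\ell|\le\Lambda\varepsilon(1+u).$$

The factor $e^{-2u}$ in $a^2$ makes the error terms uniform in $u$. Thus

$$E\le\tfrac12z^2\psi_k(z)\,\varepsilon^2\big(H_k(y)+O(\varepsilon)\big).$$

On the other hand, (22) gives $1-\psi_{k-1}(s)/\psi_k(s)\ge\varepsilon^2\big(H_k(\varepsilon\ln s)+\delta-O(\varepsilon^2)\big)$. The functions $H_k$ are uniformly bounded and uniformly Lipschitz, so integration yields

$$\Phi_k(z)-\Phi_{k-1}(z)\ge\tfrac12z^2\psi_k(z)\,\varepsilon^2\big(H_k(y)+\delta-O(\varepsilon)\big).$$

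All implied constants depend only on $\Lambda$ and $\delta$. Hence (23) holds for small $\varepsilon$. Summing it over $k$ gives

$$Q\ge\Phi_0(z_1)\ge0, \tag{24}$$

and Lemma 2 applies. ∎

**(1) Individually chosen laws.** Fix $M,\delta>0$, and let $\varepsilon=n^{-1/2}$. Put

$$\phi_k(y)=\max_{|\theta|\le M}\Big\{\theta y-\omega^2\theta^2\Big(\delta+\frac kn\Big)\Big\}-\frac{2\delta k}n,\qquad\eta_k=\omega\phi_k'.$$

The maximizer is $\phi_k'(y)$, and it equals $y/(2\omega^2(\delta+k/n))$ clipped to $[-M,M]$. Inserting it into the maximum that defines $\phi_{k-1}$ gives

$$\phi_{k-1}-\phi_k\ge\varepsilon^2\big(\omega^2(\phi_k')^2+2\delta\big).$$

Also $\eta_k-\eta_{k-1}=O(\varepsilon^2)$. By (21), Lemma 4 applies for large $n$.

The design is normalized because $\phi_k(0)\le0$, and $\max_kT(\alpha_k)=\sqrt n\int e^{-\phi_n}$. This integral does not depend on $n$. As $M\to\infty$, it tends to $2\omega e^{2\delta}\sqrt{\pi(1+\delta)}$. Letting $\delta\to0$ proves the upper bound on $T_n$.

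**(2) A shared law.** Fix $0<\kappa'<\kappa$. By (21), for small $\delta>0$ the equation $Y'=H(Y,1)+2\delta$ has a solution on $[0,\kappa']$. For $|\theta|\le1$, put

$$\eta(\tau,\theta)=\frac{1+\theta}2Y(\tau)-\frac{1-\theta}2Y(\kappa'-\tau).$$

Convexity of $H$ and the identity $H(-Y,-1)=H(Y,1)$ give $\partial_\tau\eta\ge H(\eta,\theta)+2\delta$.

Let $\phi$ have a Lipschitz derivative with $|\phi'|\le1$. Take $\phi_k=\phi$ and $\eta_k(y)=\eta(k\varepsilon,\phi'(y))$ in Lemma 4. We conclude that

$$g(\xi)=e^{-\phi(\varepsilon\xi)}\ \text{ is deadlock-free if }\ n\varepsilon\le\kappa'\ \text{ and }\ \varepsilon<\varepsilon_0. \tag{25}$$

Here $\varepsilon_0$ depends on $\phi$ only through a bound on the Lipschitz constant of $\phi'$.

Choose $\varepsilon=\kappa'/n$ and $\phi(y)=\max_{|\theta|\le1}(\theta y-\delta\theta^2)$. Then $\phi(0)=0$ and $\phi(y)\ge|y|-\delta$, so the law is normalized and $T(\alpha)\le2e^\delta n/\kappa'$. This proves the upper bound on $T_n^{\rm sh}$.

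**(3) Convergence on other stacks.** Carry out either construction with $n+1$ lower levels, and use their laws as $\alpha_0,\dots,\alpha_n$. This design is normalized and deadlock-free, and the asymptotic constants are unchanged.

In both constructions, with $M=1$ in the second, $\phi_k(y)-M|y|$ is uniformly bounded and is constant for large $|y|$. Lemma 3 therefore gives fixed-time convergence on every stack, with $1/p=1-M\varepsilon$ and $1/q=1+M\varepsilon$. Moreover, every $\alpha_k$ is within a constant factor of $\bar\alpha(s):=\max\{s^p,s^q\}$ for $s>0$.

Let the stack be $K$-conditioned, with Gram matrix $G$, and restrict $x$ to its span. Below, $c>0$ denotes constants that depend only on $K$ and the fixed parameters of the construction. Applying (10) and (24) to all $n+1$ levels gives

$$x^\top v_0\ge\Phi_0(\|v_0\|)\ge c\,\|v_0\|\,\bar\alpha^{-1}(\|v_0\|). \tag{26}$$

With $d_k=\hat a_k-\hat b_k$, we have $v_0=\sum_kd_ku_k$ and $\hat a_k=\sum_{j\ge k}G_{kj}d_j$. Hence $\|\hat a\|\le K\|d\|\le K^{3/2}\|v_0\|$.

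The coordinates with $|e_k|\ge\|e\|/(2\sqrt{n+1})$ carry at least three quarters of $\|e\|^2$. For these coordinates, $\bar\alpha(|e_k|)/|e_k|\ge c\,\bar\alpha(\|e\|)/\|e\|$, because $\varepsilon\ln n$ is bounded. Since $\|e\|^2\ge\|x\|^2/K$, we obtain $\|v_0\|\ge c\,\bar\alpha(\|x\|)$.

By (26), $\frac{d}{dt}\|x\|\le-c\,\bar\alpha(\|x\|)$. The settling time is thus at most $T(\bar\alpha)/c=O(1/\varepsilon)$, as claimed. ∎

### E. Proof of Theorem 2

**(a)** Put $\varepsilon=\max\{1-1/p,\,1/q-1\}$, which is asymptotic to $\max\{p-1,1-q\}$. As a function of $\ln s$, $\ln\alpha$ has slope in $[q,p]$ and second derivative in $[0,(p-q)^2/(4r_0)]$. Hence $\phi(y):=-\ln g(y/\varepsilon)$ satisfies $|\phi'|\le1$ and $\phi''=O(1)$. By (25), the design is deadlock-free if $n\varepsilon\le\kappa'<\kappa$ and $\varepsilon$ is small.

Conversely, by Lemma 3, a deadlock-free design has deadlock-free limiting power designs. Up to a constant factor, one of them has the profile $e^{-\varepsilon\xi}$ or $e^{\varepsilon\xi}$. Take $n=\lceil\kappa'/\varepsilon\rceil$ with $\kappa'>\kappa$, and use the chain of (20) or its reverse, respectively. Expanding $Q=\sum_kc_ka_k^{\mp\varepsilon}$ to first order in $\varepsilon$ gives

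$$nQ\to\kappa(\kappa-\kappa')/2<0.$$

Every larger $n$ also fails, since chains can be padded with zeros. The statement on convergence follows from Lemma 3.

**(b)** Absorb $\gamma_1$ into the gains, and put $\sigma=1/p$. The limiting design at infinity has $\beta_k(a)=(a/\lambda_k)^\sigma$. We first assume that all its chains have $Q\ge0$, and we bound $\lambda_1/\lambda_n$ from below.

Let $P_k\ge0$ be the supremum of $-\sum_{j\le k}\beta_j(a_j)(a_j-b_j)$ over lists that satisfy (5) on levels $1,\dots,k$ with $z_{k+1}=1$. Set $P_0=0$. Chains with $a_k=z_k=1$, $b_k=0$ and zeros on all later levels show that $\lambda_k^\sigma P_{k-1}\le1$. By homogeneity, $\lambda_k^\sigma P_k\ge F(\lambda_k^\sigma P_{k-1})$, where

$$F(w):=\max_{a,b\in[0,1]}\Big\{a^\sigma(b-a)+w\,(1+a^2-b^2)^{(1+\sigma)/2}\Big\}.$$

At $b=a$, the expression in braces equals $w$, and its derivative in $b$ is $a^\sigma-w(1+\sigma)a$. Since $\sigma\ne1$, this derivative is nonzero for some $a\in(0,1)$. Hence $F(w)>w$ on $[0,1]$. By continuity, $F(w)\ge\varrho^\sigma w$ on $[0,1]$ for some $\varrho>1$. Therefore

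$$\lambda_n^{-\sigma}\ge P_{n-1}\ge\varrho^{\sigma(n-2)}F(0)\lambda_1^{-\sigma}.$$

This says that $\lambda_1/\lambda_n\ge c\varrho^n$, with $c=F(0)^p\varrho^{-2}$.

If this inequality fails, the power design has a chain with $Q<0$. After a small perturbation, the chain is strict and all $a_k>0$. Realize it at a point $x_*\in\mathbb R^{n+1}$ of norm $L$, as in Appendix A, choosing each added vector orthogonal to $x_*,u_{k+1},\dots,u_n$. Then $x_*,u_1,\dots,u_n$ are linearly independent.

Let $u_0$ be the unit vector along $v_1-Qx_*/L^2$. It is orthogonal to $x_*$. Since $Q\ne0$, it lies outside the span of $u_1,\dots,u_n$. For the power design, the velocity at $x_*$ is $mx_*$, where $m=-Q/L^2>0$.

It remains to pass from the power design to (9). The vector field is tangent to $u_0^\perp$, and we work in that hyperplane. Substitute

$$x=e^sw,\qquad dt=m^{-1}e^{-(p-1)s}\,ds,\qquad\zeta=e^{-(r_1-r_2)s}.$$

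The system becomes

$$w'=-w-m^{-1}v_0^\zeta(w),\qquad\zeta'=-(r_1-r_2)\zeta,$$

where $v_0^\zeta$ is computed from the laws $\lambda_k(e_k^{r_1}+\zeta\gamma_2e_k^{r_2})^{r_0}$ for $k\ge1$, with $e_0=0$. Since $e_k(x_*)>0$ for $k\ge1$, this autonomous system is smooth near its equilibrium $(x_*,0)$.

The coordinate $\zeta$ is a left eigenvector of the linearization with a negative eigenvalue. It therefore does not vanish identically on the stable subspace. By the stable manifold theorem, some solution with $\zeta>0$ tends to $(x_*,0)$. Shift $s$ so that $\zeta=e^{-(r_1-r_2)s}$ along this solution. Then $\|x\|\to\infty$, while the elapsed time $\int dt$ is finite. ∎

### F. Proof of Theorem 3

Let $f_0,\dots,f_n$ be orthonormal. For small $\vartheta>0$, let $c\in(0,1)$ solve $1-c^2=c\vartheta^2$. Put $u_0=f_0$ and

$$u_k=\begin{cases}c\,u_{k-1}+\sqrt{1-c^2}\,f_k,&k\text{ odd},\\ \sqrt{1-\vartheta^2}\,f_{k-1}+\vartheta f_k,&k\ge2\text{ even}.\end{cases}$$

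This change of basis and its inverse each have three diagonals, with entries bounded in terms of $\vartheta$. The stack is therefore $K$-conditioned, with $K$ depending only on $\vartheta$. In the time variable $\vartheta^2t$, the rule (3) reads

$$e_k'=c\,e_{k-1}'-c\,\alpha(e_k)\quad(k\text{ odd}),\qquad e_k'=-\Gamma\alpha(e_{k-1})-\alpha(e_k)\quad(k\ge2\text{ even}),$$

where $\Gamma=\sqrt{c(1-\vartheta^2)}/\vartheta$. As $\vartheta\to0$, we have $c\to1$ and $\Gamma\to\infty$.

Write $T=T(\alpha)$ and $\Theta(s)=\int_0^sdr/\alpha(r)$. Say that level $k$ is *released* at the first time when $e_0,\dots,e_{k-1}$ all vanish. We find $A,B>0$, with $\Theta(A)\ge T/2$, such that the following two statements hold for all small $\vartheta$.

**(1)** *If an even level $k\ge2$ is released with $|e_k|\ge A$, then level $k+1$ is released with $|e_{k+1}|\ge B$.*

Let $\Theta(A)=T-\delta$, with $0<\delta\le T/4$ to be chosen. By symmetry and a time shift, suppose that $w:=e_k$ is positive and vanishes at time $0$. Then $\Theta(w(t))=-t$ on $[\delta-T,0]$, and $y:=e_{k+1}$ satisfies $y'=-c(\alpha(w)+\alpha(y))$.

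Suppose that $y>0$ throughout $[\delta-T,-\delta]$. There,

$$\Theta(y)'=-c\big(1+\alpha(w)/\alpha(y)\big).$$

For $c\ge\frac12$, this gives $\Theta(y)\le7T/8$ on $[-T/2,-T/4]$. The integral of $\alpha(w)/\alpha(y)$ over that interval is thus at least some $\eta>0$ depending only on $\alpha$. Hence

$$0<\Theta(y(-\delta))\le T-c(T-2\delta+\eta).$$

This is false if $\delta<\eta/2$ and $c$ is close to $1$. Since $y$ cannot cross zero upward, $y(-\delta)\le0$.

By comparison, $-y(0)\ge E(0)$, where $E'=c(\alpha(w)-\alpha(E))$ and $E(-\delta)=0$. The function $E$ increases until it meets $w$, which happens before time $0$. Afterwards $\Theta(E)'>-1=\Theta(w)'$, so $E(0)>0$. Since $\alpha$ is increasing, this equation has unique forward solutions, and $E(0)$ is continuous in $c$. Let $B$ be its minimum over $c\in[\frac12,1]$.

**(2)** *If an odd level $k$ is released with $|e_k|\ge B$, then level $k+1$ is released with $|e_{k+1}|\ge A$.*

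Suppose that $e_k$ is negative and vanishes at time $0$. Fix $0<\delta'<\min\{\delta,\Theta(B)/2\}$, and define $A'$ by $\Theta(A')=\Theta(A)+\delta'$. On $[-2\delta',-\delta']$, the error $y=e_{k+1}$ satisfies $y'\ge\Gamma\eta'-\alpha(y)$, where $\eta'=\alpha(\Theta^{-1}(\delta'/2))$. By dominated convergence,

$$\int_{-\infty}^{A'}\frac{dy}{\Gamma\eta'-\alpha(y)}\to0\qquad(\Gamma\to\infty).$$

For large $\Gamma$, we therefore have $y(-\delta')\ge A'$, whatever the earlier value of $y$. The inequality $y'\ge-\alpha(y)$ then gives $y(0)\ge A$.

Finally, start with $e_0=e_1=0$ and $e_2=A$. By (1) and (2), the even levels $2,4,\dots$ are released in turn, and each needs rescaled time at least $T/2$ to vanish after its release. The original settling time is thus at least $\lfloor n/2\rfloor T/(2\vartheta^2)$. This is at least $nT$ once $\vartheta^2\le1/6$. ∎
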